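# When Does a ReLU Recurrence Have an Exact Energy? State-Dependent Metrics and Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU recurrence is a projected-gradient step in a constant metric only if its weights are balanced around every cycle. We ask what changes when the metric may depend on the state. We prove that an exact energy then exists if and only if the equilibrium is stable and attracting under single-unit updates in every fair order. The energy can always be chosen strongly convex with a Lipschitz gradient, whereas twice differentiability would force balance. Every stable excitatory network qualifies, including a known family whose least-defect proxy has unbounded error. We also determine how much rotation a state-dependent metric can absorb. For $n$ units and a fixed contraction factor, rotation of size $e^{-Cn}$ is always absorbed. This order is sharp: there are uniformly contractive networks with rank-two rotation of size $e^{-cn}$ and no exact energy.

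## 1 Introduction

An energy explains a recurrent computation in two ways: its minimizer is the answer, and its gradient is the update. Symmetric networks have both properties, which is why their units can be updated one at a time in any order (Hopfield, 1982).

Anonymous (2026) studies what remains of this picture for the asymmetric recurrence

$$x^{t+1}=[Wx^t+b]_+,\qquad W\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

That paper shows that only diagonal metrics are compatible with ReLU. A constant metric $D$ gives an exact energy precisely when $DW=W^\top D$, a condition called balance. Without it, the paper discards the skew part of the weights, and shows that the resulting proxy can be arbitrarily inaccurate.

Compatibility with ReLU forces the metric to be diagonal, but does not force it to be constant. Can a diagonal metric that varies with the state remove the rotation that every constant metric retains?

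We find that it can, exactly when Hopfield's conclusion holds. If single-unit updates converge stably in every order, then (1) is projected gradient descent on a strongly convex energy. Nothing is discarded and no units are added.

The remaining obstruction lies in state space. A diagonal metric can rescale each force but cannot change its sign, so no energy exists if the state can travel around a loop with every unit moving downhill. Rotation must supply the work dissipated on such a loop. We show that this work can be exponentially small in the number of units, and no smaller.

The paper makes three contributions:

- **A characterization of exact energies.** Existence is equivalent to asynchronous stability and to a loop inequality. It implies the existence of a strongly convex energy with a Lipschitz gradient (Theorem 3).
- **A rotation–curvature condition.** Rotation below an explicit, singly exponential fraction of the proxy curvature is always absorbed (Theorem 5).
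- **A matching failure theorem.** Exponentially small rank-two rotation can exclude every exact energy in a uniformly contractive network (Theorem 6).

## 2 Related Work

State-dependent diagonal metrics appear in Cohen & Grossberg (1983), with symmetric interactions. With a full metric, any strict Lyapunov function gives a gradient representation away from equilibria (Bárta et al., 2012), but the associated projection is not ReLU. Gap functions (Fukushima, 1992) and Lyapunov functions for asymmetric firing-rate networks (Retnaraj et al., 2026) identify the answer without generating the update. Scurria et al. (2026) obtain a variational description by doubling the state.

Game theory supplies the closest existence results. Twice differentiable ordinal potentials impose stringent conditions on cross-derivatives at interior equilibria (Ewerhart, 2020). For directed network games, Bayer et al. (2023) obtain best-response potentials for two classes: networks that can be rescaled to reciprocal ones, and networks with weak externalities. The second class is governed by the spectrum of $|W|$, as in Chazan & Miranker (1969). Our condition is necessary and sufficient, and the potential it produces is strongly convex.

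The proofs draw on the theory of products of projections. Vladimirov et al. (2000) relate convergence in every order to finite trajectory length, and Krejčí & Vladimirov (2001) connect this to the invariant convex set of Dupuis & Ishii (1991a). Smooth test functions built from that set (Dupuis & Ishii, 1991b) are flat near the relevant hyperplanes, so they give degenerate metrics. Removing this degeneracy is the main step in Theorem 3. For orthogonal projections, Kirchheim et al. (2009) compare displacement with lost energy, and Kopecká & Müller (2014) turn a vector with arbitrarily small loss. Theorems 5 and 6 quantify analogous effects at a fixed condition number.

## 3 Exact Energies and the Loop Ratio

We first define the representation and then express its existence through closed paths.

### 3.1 Metrics that vary with the state

Write $W=S+K$ with $S$ symmetric and $K$ skew. Put $M=I-W$, $Q=I-S$, and $\mathcal C=\mathbb R^n_+$. In the terminology of Anonymous (2026), $\|K\|_F^2$ is the rotational defect and $\lambda_{\min}(Q)$ is the proxy curvature.

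Throughout, **the eigenvalues of $M$ are assumed to have positive real parts**. This holds if $\|W\|_2<1$, or if the proxy in some constant diagonal metric is strongly convex. We use the centered state and its residual,

$$v=x-M^{-1}b,\qquad r=r(v)=Mv=Mx-b.$$

**Definition 1 (Exact energy).** A locally Lipschitz $f:\mathbb R^n\to\mathbb R$ is an *exact energy* if, almost everywhere,

$$x-D(x)^{-1}\nabla f(x)=Wx+b, \tag{2}$$

where $D(x)$ is diagonal with entries in a fixed interval $[d_-,d_+]\subset(0,\infty)$. Its *distortion* is $d_+/d_-$. The energy is *regular* if it is strongly convex, has a Lipschitz gradient, and satisfies (2) everywhere.

For a regular energy, (1) is a unit projected-gradient step in the metric $D(x)$. Since $\nabla f=Dr$, the optimality conditions on $\mathcal C$ read $x\ge0$, $r\ge0$, $x^\top r=0$. The unique minimizer is therefore the equilibrium. By translation, existence does not depend on $b$.

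### 3.2 A loop certificate for unavoidable rotation

For a polygonal path $v(t)$, define its absolute work, and for $W$ define the loop ratio:

$$\mathcal A(v)=\sum_i\int|r_i|\,|dv_i|,\qquad 
\vartheta(W)=\sup_{v\text{ closed},\ \mathcal A(v)>0}\frac{\left|\oint\langle r,dv\rangle\right|}{\mathcal A(v)}\in[0,1].$$

Only rotation contributes to the numerator, because $\oint\langle r,dv\rangle=-\oint\langle Kv,dv\rangle$.

**Lemma 2 (Least distortion).** *For $0\le\theta<1$, an exact energy of distortion at most $(1+\theta)/(1-\theta)$ exists if and only if $\vartheta(W)\le\theta$. In that case there is one, $f(v)$, that is homogeneous of degree two, is positive for $v\ne0$, and satisfies*

$$\Big|\tfrac{d}{dt}f(v)-\langle r,\dot v\rangle\Big|\le\theta\sum_i|r_i||\dot v_i| \tag{3}$$

*almost everywhere along every piecewise $C^1$ path.*

Appendix A.1 gives the proof.

## 4 When an Exact Energy Exists

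The loop ratio provides a Lipschitz potential. We now identify its dynamical meaning and show that convexity and smoothness require no further assumption.

### 4.1 A converse to asynchronous convergence

If $M_{ii}>0$, let $U_i$ equilibrate unit $i$ while holding the others fixed:

$$x_i\ \leftarrow\ \big[x_i-(Mx-b)_i/M_{ii}\big]_+ .$$

When $w_{ii}=0$, this is the $i$th coordinate of (1). A *run* applies a sequence of these maps to a point of $\mathcal C$. It is *fair* if every index occurs infinitely often.

Call $W$ *asynchronously stable* if all $M_{ii}>0$ and, for every $b$, there is an equilibrium with two properties. Every fair run converges to it, and it is Lyapunov stable uniformly over update orders.

**Theorem 3 (Existence of exact energies).** *The following are equivalent.*

*(a) The recurrence has an exact energy.*

*(b) $\vartheta(W)<1$.*

*(c) $W$ is asynchronously stable.*

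*(d) There is a norm on $\mathbb R^n$, with square $F$, such that $F(x-M^{-1}b)$ is a regular exact energy for every $b$.*

Under these conditions, the equilibrium is the point of $\mathcal C$ nearest to the linear response $M^{-1}b$, in a norm determined by the weights.

For (d), we need a convex function whose $i$th partial derivative vanishes on the hyperplane $r_i=0$. Stability gives a norm that is flat near these hyperplanes. We restore curvature near their intersections by inserting the energies of subnetworks. Appendices A.2–A.4 give the details.

The smoothness in (d) cannot be raised to twice differentiability. Suppose a regular energy has a Hessian $H$ at $M^{-1}b$, as it does whenever $D$ is continuous there. Row $i$ of $H$ annihilates $\{r_i=0\}$, so $H=D_0M$ for a diagonal $D_0\succeq d_-I$. Symmetry of $H$ then gives $D_0W=W^\top D_0$. This is the type of obstruction found by Ewerhart (2020).

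**Corollary 4 (Excitatory networks).** *If $\rho(|W|)<1$, a regular exact energy exists. If $\||W|\|_2\le q<1$, its curvature, smoothness, and metric bounds can be chosen to depend only on $n$ and $q$.*

The separating family of Anonymous (2026, Theorem 3) is nonnegative and uniformly contractive. Its least-defect proxy has curvature $\varepsilon$ and error of order $\varepsilon^{-1}$. Corollary 4 gives the same networks energies with zero error and curvature bounded independently of $\varepsilon$.

### 4.2 Absorbing weak rotation

For weights of either sign, we bound the loop ratio by the ratio of rotation to curvature.

**Theorem 5 (Absorbed rotation).** *Suppose $Q\succeq\mu I$ and $\|M\|_2\le\kappa\mu$, where $\mu>0$. Then*

$$\vartheta(W)\le(16\kappa)^{4n}\,\frac{\|K\|_2}{\mu}.$$

*In particular, a regular exact energy exists if $\|K\|_2<\mu(16\kappa)^{-4n}$.*

Existence is invariant under positive diagonal changes of coordinates, so the test can be applied after any such change. The proof in Appendix A.5 uses a gap among the sorted residuals. Any displacement must either move a unit with a large residual or raise the energy of the remaining subnetwork, and both cost work.

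## 5 Why a Small Defect Is Not Enough

The exponential factor in Theorem 5 is necessary. Call a closed polygon *descending* if $\mathcal A(v)>0$ and $r_i\dot v_i\le0$ almost everywhere for every $i$. Such a loop gives $\vartheta(W)=1$.

A descending loop also excludes every $C^1$ solution of (2) near $M^{-1}b$, even with no bounds on the positive diagonal metric. Indeed, $f$ would decrease strictly around arbitrarily small copies of the loop.

**Theorem 6 (Failure at vanishing defect).**

*(i) There are absolute constants $q_0<1$ and $C$ such that, for every $n\ge16$, some $W\in\mathbb R^{n\times n}$ has a descending loop and satisfies*

$$\|W\|_2\le q_0,\qquad \operatorname{rank}K=2,\qquad \|K\|_F\le C(2/3)^{n/8}.$$

*(ii) For every $q,\eta>0$, some $W$ with $\|W\|_2\le q$, $\operatorname{rank}K=2$, and $\|K\|_F\le\eta$ has a descending loop.*

Together with Theorem 5, applied with $\mu=1-q$ and $\kappa=(1+q)/(1-q)$, part (i) gives

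$$\inf\big\{\|K\|_F:\ W\in\mathbb R^{n\times n},\ \|W\|_2\le q,\ W\text{ has no exact energy}\big\}=e^{-\Theta(n)} \tag{4}$$

for every fixed $q\in[q_0,1)$.

The construction for (i) resembles a gear train with levels $0,\dots,L$. Level $k$ has eight units, turns $2^k$ times per loop, and has squared amplitude of order $3^{-k}$. At every level except the last, a unit moves only when its residual is zero. The dissipation is therefore of order $(2/3)^L$, and a rotation of that size can supply it. Appendices A.6 and A.7 prove the two parts.

By Anonymous (2026, Lemma 1), the identity proxy of these networks has relative error at most $\|K\|_2/(1-q_0)$ on every input. Their answers thus agree with those of a symmetric network to exponential precision. Nevertheless, they have no exact energy and are not asynchronously stable.

## 6 Conclusion

Once the metric may vary, the condition for an exact energy changes from cycle balance to asynchronous stability. This admits every stable excitatory network, yet in the worst case it tolerates only exponentially small rotation.

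Two quantitative questions remain. For $q<q_0$, we prove that the infimum in (4) tends to zero but do not determine its rate. Also, the regular energy is assembled from exponentially many pieces, and we do not know when an efficiently computable one exists.

## References

Anonymous. When are energy proxies reliable? Excitation and curvature in ReLU equilibria. Submission to ICLR 2027, 2026.

T. Bárta, R. Chill, and E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatshefte für Mathematik*, 166, 2012.

P. Bayer, G. Kozics, and N. G. Szőke. Best-response dynamics in directed network games. *Journal of Economic Theory*, 213, 2023.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

M. A. Cohen and S. Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, 13, 1983.

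P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics*, 35, 1991a.

P. Dupuis and H. Ishii. On oblique derivative problems for fully nonlinear second-order elliptic PDE's on domains with corners. *Hokkaido Mathematical Journal*, 20, 1991b.

C. Ewerhart. Ordinal potentials in smooth games. *Economic Theory*, 70, 2020.

M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53, 1992.

J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79, 1982.

B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 350, 2009.

E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 223, 2014.

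P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Zeitschrift für Analysis und ihre Anwendungen*, 20, 2001.

W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés. Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707, 2026.

R. Richberg. Stetige streng pseudokonvexe Funktionen. *Mathematische Annalen*, 175, 1968.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 1966.

A. E. Scurria, D. Vanden Abeele, B. M. Mognetti, and S. Massar. Equilibrium propagation for non-conservative systems. arXiv:2602.03670, 2026.

A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra and its Applications*, 312, 2000.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

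## A Proofs of the Exact-Energy Results

In Theorem 3, Lemma 2 gives (a)⇔(b), and (d)⇒(a) is immediate. We prove (b)⇒(c)⇒(d), and then the two quantitative theorems. Unmarked norms are Euclidean or spectral.

### A.1 Potentials from the loop inequality

The potential is an extremal path integral, as in Rockafellar (1966).

*Proof of Lemma 2.* Given an energy of the stated distortion, rescale it so that $|\partial_if-r_i|\le\theta|r_i|$ almost everywhere. Its mollification at radius $\epsilon$ satisfies this inequality everywhere, up to an additive $O(\epsilon)$. Integrating around a polygon and letting $\epsilon\to0$ gives $\vartheta\le\theta$.

Conversely, suppose $\vartheta\le\theta$ and define

$$f(y)=\inf\Big\{\int\langle r,dv\rangle+\theta\mathcal A(v):\ v\text{ a polygonal path from }0\text{ to }y\Big\}.$$

Closed paths have nonnegative cost. Hence $f(0)=0$, and closing a path by a segment shows that $f$ is finite. Scaling paths gives homogeneity. Appending a path $v$ from $y$ to $y'$, or its reverse, gives

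$$\Big|f(y')-f(y)-\int\langle r,dv\rangle\Big|\le\theta\mathcal A(v).$$

Thus $f$ is locally Lipschitz, with $|\partial_if-r_i|\le\theta|r_i|$ wherever it is differentiable. This is (2) with metric entries in $[1-\theta,1+\theta]$. Approximation by inscribed polygons gives (3).

Finally, the flow $\dot v=-Mv$ tends to zero, and $\dot f\le-(1-\theta)\|r\|^2$ along it. Hence $f>0$ away from zero. □

### A.2 From an energy to asynchronous stability

We use the potential twice: centered at $M^{-1}b$ to control the steps, and centered at a limit point to trap the run.

*Proof of (b)⇒(c).* Take $f$ from Lemma 2 with $\theta=\vartheta$. Let $\chi^2$ be the ratio of its maximum to its minimum on the unit sphere. Since $0<f(e_i)\le(M_{ii}+\theta|M_{ii}|)/2$, we have $M_{ii}>0$. Put

$$P_iv=v-r_i(v)e_i/M_{ii}.$$

Call a move from $v$ to a point of the segment $[v,P_iv]$ *downhill*. By (3), a downhill move of length $\Delta$ lowers $f$ by at least $(1-\theta)M_{ii}\Delta^2/2$. On $\mathcal C$, each $U_i$ is a downhill move for $x-M^{-1}b$. Every run is therefore bounded, and its steps tend to zero.

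Fix $p\in\mathcal C$ and let $J=\{i:U_ip=p\}$. Each $i\in J$ is of one of two types.

- If $(Mp-b)_i=0$, then $U_i$ is a downhill move for $x-p$.
- If $p_i=0<(Mp-b)_i$, then near $p$ the map $U_i$ sets $x_i=0$. This does not increase $\|x-p\|$, and later applications change nothing.

Consequently, a run that starts sufficiently near $p$ and uses only $J$ satisfies

$$\|x^t-p\|\le\chi^{n+1}\|x^0-p\|. \tag{5}$$

Now let $p$ be a limit point of a fair run. In a small ball about $p$, each update outside $J$ has step length at least some $c>0$. Choose a time after which all steps are shorter than $c$ and at which the run is very close to $p$. By induction and (5), the run then stays in the ball and uses only $J$. Fairness forces $J=[n]$. Thus $p$ is an equilibrium, and (5) gives convergence and uniform stability.

The difference $v$ of two equilibria satisfies $v_ir_i(v)\le0$ for all $i$, by complementarity. Applying (3) to the segment from $0$ to $v$ gives $f(v)\le0$. Hence the equilibrium is unique. □

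### A.3 From stability to finite length

Dividing each row of $M$ by its diagonal entry changes neither $P_i$ nor the hyperplanes $\{r_i=0\}$. In Lemmas 7 and 8 we therefore take $M_{ii}=1$. If $m_i^\top$ is row $i$, then $P_i^\top\ell=\ell-\ell_im_i$.

The next lemma is a version of the finite-length principle of Vladimirov et al. (2000).

**Lemma 7 (Finite dual length).** *Under (c), there is $\Lambda$ such that, for every finite word $i_1,i_2,\dots$ and every $\ell^0$, the iterates $\ell^t=P_{i_t}^\top\ell^{t-1}$ satisfy*

$$\sum_t|\ell^{t-1}_{i_t}|\le\Lambda\|\ell^0\|. \tag{6}$$

*Proof.* Fix a nonempty $J\subseteq[n]$. Choose the input whose equilibrium is $\mathbf 1_J$ with residual $\mathbf 1_{J^c}$. On small perturbations supported in $J$, updates outside $J$ do nothing. Updates in $J$ act by the linear maps $P_i^J$ associated with $M_{JJ}$. By (c), products of these maps are uniformly bounded, and fair products tend to zero. The supremum of $\|\Pi v\|$ over all products $\Pi$, including the empty one, is a norm $|v|_*$ in which they are nonexpansive.

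Call a word *complete* if it contains every index of $J$. We claim that, for some $T$, every product of $T$ complete words has operator norm at most $1/2$ in $|\cdot|_*$. Otherwise, arbitrarily many successive images of a vector lie in the compact shell $1/2\le|v|_*\le1$. Pigeonholing and compactness give a vector $v$ in the shell and complete products $\Pi_k$ with $\Pi_kv\to v$. Pass to a subsequence with $\sum_k|\Pi_kv-v|_*\le1/4$. Nonexpansiveness gives $|\Pi_k\cdots\Pi_1v-v|_*\le1/4$ for all $k$, contradicting convergence of fair products to zero.

Transposition reverses words. The transposed products are therefore bounded and decay geometrically in the number of consecutive complete words.

We prove (6) for $M_{JJ}$ by induction on $|J|$. Split a word greedily into minimal complete blocks and an incomplete remainder. Apart from its last letter, each block uses a proper subset $J'$, during which $\ell_{J'}$ follows the dual iteration for $M_{J'J'}$. By induction and boundedness, each block, and the remainder, costs at most a constant times its initial norm. These norms decay geometrically. □

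### A.4 A smooth and strongly convex norm

We combine subnetwork energies by a regularized maximum, a gluing method that goes back to Richberg (1968).

**Lemma 8 (Regular norm).** *If $M$ has unit diagonal and satisfies (6), there is a norm whose square $F$ is strongly convex, has a Lipschitz gradient, and satisfies*

$$\partial_jF(v)=0\quad\text{whenever }r_j(v)=0. \tag{7}$$

*The constants depend only on $n$ and $\Lambda$.*

*Proof.* We use induction on $n$, with $F(v)=v^2$ for $n=1$.

Principal submatrices inherit (6). The word $(i,j)$ applied to $e_i$ gives $|M_{ij}|\le\Lambda$. For $\ell^0$ supported in $J$, repeatedly update the index in $J$ with largest $|\ell_i|$. Then (6) forces $\ell_J^t\to0$, so $\ell^0_J=M_{JJ}^\top y$ with $\|y\|_1\le\Lambda\|\ell^0\|$. Thus $M_{JJ}$ is invertible and $\|M_{JJ}^{-1}\|\le\Lambda$.

**Step 1: partial norms.** Let $N^*(\ell^0)$ be the supremum of the sum in (6) over all words. It is a norm, with

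$$\|\ell\|_\infty\le N^*(\ell)\le\Lambda\|\ell\|,\qquad N^*(P_j^\top\ell)\le N^*(\ell)-|\ell_j|.$$

Define

$$N_J(v)=\max\{\ell^\top v:N^*(\ell)\le1,\ \ell_J=0\},\qquad N=N_\varnothing,\qquad \gamma_J=N-N_J\ge0.$$

The seminorm $N_J$ is independent of $v_J$, and $\gamma_{[n]}=N$. With $B=1+2\Lambda$, we claim that

$$r_j(v)=0\quad\Longrightarrow\quad\gamma_{J\cup\{j\}}(v)\le B\gamma_J(v). \tag{8}$$

Let $\ell$ attain $N_J(v)$. Since $P_jv=v$,

$$N_J(v)=(P_j^\top\ell)^\top v\le(1-|\ell_j|)N(v),$$

so $|\ell_j|N(v)\le\gamma_J(v)$. The vector $\ell'=\ell-\ell_je_j$ has $N^*(\ell')\le1+\Lambda|\ell_j|$. Hence

$$N_J(v)-\Lambda|\ell_j|N(v)\le\ell'^\top v\le N_{J\cup\{j\}}(v)+\Lambda|\ell_j|N(v),$$

which proves (8).

**Step 2: curved pieces.** For $J\subsetneq[n]$, let $F_J$ be the function given by induction, with $F_\varnothing=0$. Set

$$\psi_J(v)=F_J\big(M_{JJ}^{-1}r_J(v)\big)+\|v_{J^c}\|^2.$$

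The argument of $F_J$ equals $v_J+M_{JJ}^{-1}M_{JJ^c}v_{J^c}$. Thus $\psi_J$ is even and strongly convex, has a Lipschitz gradient, and satisfies (7) for $j\in J$.

Put $\beta_0=0$ and $\beta_{k+1}=B(\beta_k+5\delta)$, where $\delta>0$ is small enough that $\beta_n+2\delta\le1/4$. Let $\widetilde N_J$ be an even mollification of $N_J$ with uniform error at most $\delta/2$. It is convex and independent of $v_J$. Choose $\epsilon>0$ so that $\epsilon\psi_J\le\delta/2$ on $\{N\le2\}$ for all $J$. Then

$$h_J:=\widetilde N_J+\epsilon\psi_J+\beta_{|J|}\quad\text{satisfies}\quad\big|h_J-(N+\beta_{|J|}-\gamma_J)\big|\le\delta\ \text{ on }\{N\le2\}. \tag{9}$$

**Step 3: gluing.** Let the $\xi_J$ be independent, with a smooth density supported in $[-\delta,\delta]$. Define

$$h(v)=\mathbb E\max_{J\subsetneq[n]}\big(h_J(v)+\xi_J\big).$$

This function is even and strongly convex. It is a smooth function of the $h_J$, so its gradient is locally Lipschitz. That gradient is a convex combination of the $\nabla h_J$, in which pieces more than $2\delta$ below the maximum have weight zero.

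Suppose $1/2\le N(v)\le2$ and $r_j(v)=0$. Consider a set $J$ of size $k$ with $j\notin J$. We show that another piece has a value of $\beta-\gamma$ larger by at least $5\delta$.

- If $\gamma_J\ge\beta_k+5\delta$, take the piece $\varnothing$.
- Otherwise, (8) gives $\gamma_{J\cup\{j\}}<\beta_{k+1}<N(v)$, so $J\cup\{j\}$ is a proper subset. Its advantage is at least $B(\beta_k+5\delta-\gamma_J)-(\beta_k-\gamma_J)\ge5\delta$.

By (9), $h_J$ has weight zero. Every remaining piece contains $j$ and satisfies (7). Hence $\partial_jh(v)=0$.

**Step 4: homogenization.** On $\{N\le2\}$ we have $|h-N|\le1/4$. The symmetric convex body $\{h\le1\}$ therefore has its boundary in $\{3/4\le N\le5/4\}$. Let $G$ be its norm and put $F=G^2$.

At a boundary point $p$, convexity gives $\langle\nabla h(p),p\rangle\ge h(p)-h(0)\ge3/4$. By the implicit function theorem,

$$\nabla G(p)=\frac{\nabla h(p)}{\langle\nabla h(p),p\rangle}.$$

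Homogeneity now gives (7) and a global Lipschitz bound for $\nabla F$.

For boundary points $p,p'$, strong convexity of $h$ gives $1-\langle\nabla G(p),p'\rangle\ge c\|p-p'\|^2$. For $v=sp$ and $v'=tp'$ with $s,t\ge0$, it follows that

$$F(v')-F(v)-\langle\nabla F(v),v'-v\rangle=(t-s)^2+2st\big(1-\langle\nabla G(p),p'\rangle\big)\ge c'\|v'-v\|^2.$$

The last step uses $\|v'-v\|\le|t-s|\max(\|p\|,\|p'\|)+\sqrt{st}\,\|p-p'\|$. All choices and bounds depend only on $n$ and $\Lambda$. □

*Proof of (c)⇒(d).* Apply Lemmas 7 and 8, and return to the original $M$. Let $\mu_F$ and $L_F$ be the convexity and smoothness constants of $F$. We have $\partial_iF(P_iv)=0$ and $v-P_iv=r_ie_i/M_{ii}$. Therefore

$$D_{ii}(v):=\frac{\partial_iF(v)}{r_i(v)}\in\Big[\frac{\mu_F}{M_{ii}},\frac{L_F}{M_{ii}}\Big]\qquad(r_i\ne0).$$

Where $r_i=0$, assign any value in this interval. Then (2) holds everywhere. □

*Proof of Corollary 4.* Here $0<M_{ii}<2$. Let $\omega=(I-|W|)^{-1}\mathbf 1>0$. Applying $P_i^\top$ lowers $\sum_j\omega_j|\ell_j|$ by at least

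$$\frac{|\ell_i|}{M_{ii}}\Big(M_{ii}\omega_i-\sum_{j\ne i}|w_{ij}|\omega_j\Big)\ge\frac{|\ell_i|}{2}.$$

Thus (6) holds with $\Lambda=2\|\omega\|$, and the preceding construction applies. If $\||W|\|\le q$, then $\Lambda\le2\sqrt n/(1-q)$ and $M_{ii}\ge1-q$. □

### A.5 Bounding the loop ratio

We bound the work of the rotation by counting displacements, and then charge each displacement to absolute work. For a polygonal path, let $\nu(\delta)$ be the largest number of nonoverlapping time intervals $[s,t]$ with $\|v(t)-v(s)\|\ge\delta$.

**Lemma 9 (Rotational work).** *Every closed polygon satisfies*

$$\Big|\oint\langle Kv,dv\rangle\Big|\le4\|K\|\int_0^\infty\delta\,\nu(\delta)\,d\delta.$$

*Proof.* We use the point-removal argument of Young (1936). Put $\alpha_k=\sup\{\delta:\nu(\delta)\ge k\}$, so that $\sum_k\alpha_k^2=2\int\delta\nu(\delta)\,d\delta$.

For vertices $p_0,\dots,p_m=p_0$, the loop integral is $\sum_a\langle Kp_{a-1},p_a\rangle$. Deleting $p_a$ subtracts $\langle K(p_a-p_{a-1}),p_{a+1}-p_a\rangle$. Among $\lfloor m/2\rfloor$ disjoint pairs of consecutive edges, some pair has both lengths at most $\alpha_{\lfloor m/2\rfloor}$. Delete its middle vertex, and repeat until one degenerate edge remains. The total change is at most $2\|K\|\sum_k\alpha_k^2$. □

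*Proof of Theorem 5.* Scale $M$ so that $\mu=1/\kappa$ and $\|M\|\le1$. We use induction on $n$. For $n=1$, $\vartheta=0$. For $n\ge2$, we may assume the asserted bound is below one. By induction, every proper principal submatrix then has loop ratio at most $1/2$.

**Step 1: subnetwork potentials.** For $\varnothing\ne J\subsetneq[n]$, take $f_J$ from Lemma 2 with $\theta=1/2$, and set $y_J=f_J(M_{JJ}^{-1}r_J)^{1/2}$. Then

$$\tfrac12\|r_J\|\le y_J\le\sqrt\kappa\,\|r_J\|. \tag{10}$$

For the upper bound, integrate (3) along a ray and use $\|M_{JJ}^{-1}\|\le\kappa$. For the lower bound, integrate along $\dot w=-M_{JJ}w$, whose residual at time $t$ has norm at least $e^{-t}\|r_J\|$.

Call $J$ *separated* at $v$ if $\|r_J\|\le|r_j|$ for all $j\notin J$. At such points, (3) gives

$$2y_J|\dot y_J|\le\tfrac32\sum_{i\in J}|r_i||\dot v_i|+\tfrac32\kappa\|r_J\|\|\dot v_{J^c}\|\le2\kappa\sum_i|r_i||\dot v_i|. \tag{11}$$

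**Step 2: the cost of one displacement.** Put $B=64\kappa^2$ and $\epsilon=B^{-n}/2$. We claim that, on each interval with displacement at least $\delta$,

$$\sum_j\int\mathbf 1\{|r_j|\ge\epsilon\delta\}\,|dv_j|+\sum_J\int\mathbf 1\{J\text{ separated},\ y_J\ge\epsilon\delta\}\,|dy_J|\ \ge\ \epsilon\delta. \tag{12}$$

Reversing time if necessary, assume the initial point $v^0$ has norm at least $\delta/2$. Its residual has $\|r^0\|\ge\delta/(2\kappa)$. Order the coordinates by increasing $|r^0_i|$, and set $\tau_k=B^{k-n}\delta/(4\kappa)$. Some $k$ has $|r^0_k|\ge\tau_k$, since otherwise $\|r^0\|<2\tau_n$. Take the first such $k$, and let $\tau=\tau_k$ and $J=\{1,\dots,k-1\}$. Then

$$\|r^0_J\|\le2\tau/B,\qquad |r^0_j|\ge\tau\ \ (j\notin J),\qquad \tau/(32\kappa)\ge\epsilon\delta.$$

Follow the path until its displacement $\Delta$ first has norm $\tau/3$. Until then, $\|r_J\|\le2\tau/3\le|r_j|$ for $j\notin J$, so $J$ stays separated.

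If $\|\Delta_{J^c}\|\ge\tau/(12\kappa)$, the first sum in (12) suffices. Otherwise $\|\Delta_J\|\ge\tau/4$, and at the stopping time

$$\|r_J\|\ge\frac{\tau}{4\kappa}-\frac{\tau}{12\kappa}-\frac{2\tau}{B}\ge\frac{\tau}{8\kappa}.$$

By (10), $y_J$ has crossed the interval $[\tau/(32\kappa),\tau/(16\kappa)]$. The second sum then suffices.

**Step 3: summing over scales.** Over the whole loop, the left side of (12) is at least $\epsilon\delta\,\nu(\delta)$. Integrating in $\delta$ and using (11) gives

$$\epsilon^2\int_0^\infty\delta\,\nu(\delta)\,d\delta\le\mathcal A(v)+\sum_J\int_{\{J\text{ separated}\}}y_J\,|dy_J|\le2^n\kappa\,\mathcal A(v).$$

By Lemma 9, $\vartheta\le2^{13n+4}\kappa^{4n}\|K\|/\mu$. Finally, $13n+4\le16n$ for $n\ge2$. □

### A.6 A descending loop with exponentially small rotation

We prescribe the state and residual paths first and fit the weights afterwards. Consecutive levels are linked by the tent-map identity familiar from Yarotsky (2017).

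*Proof of Theorem 6(i).* It suffices to treat $n=8(L+1)$ with $L\ge1$, since uncoupled units can be appended.

**Step 1: kernels.** Let $\mathcal H$ be the continuous 1-periodic functions that are linear between consecutive multiples of $1/8$. Let $h_0,\dots,h_7$ be its hat basis. Write $(g\otimes g')(u,t)=g(u)g'(t)$.

The *power* of a kernel $\mathsf k\in\mathcal H\otimes\mathcal H$ is $\partial_u\mathsf k(u,t)|_{u=t}$, defined on the open cells. It equals $\sum_j\dot g_j(t)h_j(t)$, where $g_j=\mathsf k(\cdot,j/8)$. We use two facts.

- A symmetric kernel with constant diagonal has zero power.
- If the power is nonpositive, then $\dot g_jh_j\le0$ for each $j$. Indeed, letting $t\to j/8$ from either side shows that $\dot g_j\le0$ on both cells supporting $h_j$.

Let $c$ be the 1-periodic function with $c(t)=1-4|t|$ for $|t|\le1/2$. Put $c_k(t)=c(2^kt)$ and $s_k(t)=c(2^kt-1/4)$. The functions $c_0,c_1,c_2,s_0,s_1$ lie in $\mathcal H$, and

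$$1+c_1=2|c_0|,\qquad 2\sum_jh_j^2=1+c_2^2.$$

Define $\mathsf i=\sum_jh_j\otimes h_j$, $\ \mathsf j_k=c_k\otimes s_k-s_k\otimes c_k$, and

$$\mathsf e=4\,c_0\otimes c_0-(1+c_1)\otimes(1+c_1)+7\,(1\otimes1)+\tfrac19\mathsf i-\tfrac1{18}c_2\otimes c_2.$$

The kernel $\mathsf e$ is symmetric with constant diagonal. The power of $\mathsf i$ is at most $8$, and the power of $\mathsf j_k$ is $-4\cdot2^k$. With $\eta_k=25(2/3)^{L-k}$, set

$$\mathsf k_k=\mathsf e+\eta_k\big(\mathsf j_0-\tfrac12\mathsf j_1\big)\quad(k<L),\qquad \mathsf k_L=\mathsf e+12\,\mathsf i+25\,\mathsf j_0.$$

The power is zero for $k<L$ and at most $-4$ for $k=L$.

**Step 2: the loop.** For $0\le k\le L$ and $0\le j\le7$, define

$$\rho_{kj}(t)=3^{-k/2}h_j(2^kt),\qquad v_{kj}(t)=3^{-k/2}\,\mathsf k_k(2^kt,j/8).$$

By Step 1, almost everywhere,

$$\rho_{kj}\dot v_{kj}\le0\ \text{ for all }k,j,\qquad \langle\rho,\dot v\rangle<0. \tag{13}$$

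Moreover, $v(t)=A\rho(t)$ for a block-diagonal matrix $A$ whose $8\times8$ blocks contain the nodal values of the kernels. Thus $\|A\|\le C_0$ for an absolute constant $C_0$, and

$$\langle A\rho(u),\rho(t)\rangle=\sum_{k=0}^L3^{-k}\,\mathsf k_k(2^ku,2^kt). \tag{14}$$

**Step 3: positivity.** Let $X$ be the span of the vectors $\rho(t)$. For $\xi=\sum_la_l\rho(t_l)$, write $\xi[g]=\sum_la_lg(t_l)$, and let $\xi_k$ denote the $k$th block of $\xi$. For $g\in\mathcal H$ with $|g|\le1$, expansion in hats gives

$$3^{-k}\,\xi[g(2^k\cdot)]^2\le8\|\xi_k\|^2. \tag{15}$$

Put $z=\xi[1]$ and $y_k=\xi[c_k]$. By (14),

$$\langle A\xi,\xi\rangle=\tfrac19\|\xi\|^2+12\|\xi_L\|^2+\sum_{k=0}^L3^{-k}\Big(4y_k^2-(z+y_{k+1})^2+7z^2-\tfrac1{18}y_{k+2}^2\Big).$$

Apply $(z+y)^2\le7z^2+\frac76y^2$. For $k\le L$, the resulting coefficient of $y_k^2$ is at least $3^{-k}(4-\frac72-\frac12)=0$. By (15), the two remaining terms satisfy

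$$3^{-L}\big(\tfrac43y_{L+1}^2+\tfrac1{18}y_{L+2}^2\big)\le\tfrac{100}{9}\|\xi_L\|^2\le12\|\xi_L\|^2.$$

Hence $\langle A\xi,\xi\rangle\ge\|\xi\|^2/9$ on $X$.

**Step 4: cancellation of rotation.** Since $3^{-k}\eta_k/2=3^{-k-1}\eta_{k+1}$, the skew part of (14) telescopes to $\eta_0\mathsf j_0$. Let $A_{11}$ be the compression of $A$ to $X$. Its skew part therefore has rank two and, by (15), Frobenius norm at most $16\eta_0$.

**Step 5: the weights.** In the decomposition $X\oplus X^\perp$, let $A_{21}$ be the lower-left block of $A$ and set

$$\Gamma=18\begin{pmatrix}A_{11}&A_{21}^\top\\A_{21}&(18C_0^2+\frac1{18})I\end{pmatrix}.$$

Step 3 and the inequality $2C_0ab\le a^2/18+18C_0^2b^2$ give $\langle\Gamma y,y\rangle\ge\|y\|^2$. Also, $\|\Gamma\|$ is bounded by an absolute constant $C_1$.

Take $M=\Gamma^{-1}$ and $W=I-M$. Since $\Gamma=18A$ on $X$, we have $Mv(t)=\rho(t)/18$. By (13), $v$ is a descending loop. For every $x$,

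$$\|Wx\|^2=\|x\|^2-2\langle x,Mx\rangle+\|Mx\|^2\le\|x\|^2-\|Mx\|^2\le(1-C_1^{-2})\|x\|^2.$$

Finally, $K=\frac12M(\Gamma-\Gamma^\top)M^\top$ and $\|M\|\le1$. Thus $K$ has rank two and $\|K\|_F\le7200\,(2/3)^L$. □

### A.7 A descending loop at every contraction factor

We use a wave on a ring whose state and residual have nearly equal Fourier coefficients, although the residual almost vanishes wherever the state moves.

*Proof of Theorem 6(ii).* We may assume $\eta\le q/2$ and $q<1$.

For $0<\alpha,\lambda<1$, the function $(1-\lambda z)^{-\alpha}$ has positive Taylor coefficients, and its argument on the unit circle is less than $\pi\alpha/2$ in modulus. The ratio of its values at $0$ and $1$ is $(1-\lambda)^\alpha$. Choose $\alpha$ small, then $\lambda$ near one, and normalize a long Taylor truncation. This gives a polynomial $p(z)=\sum_{l=0}^dp_lz^l$ with

$$p_l>0,\qquad p(1)=1,\qquad p_0\le\eta/8,$$

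which has no zeros on the unit circle and whose argument there is as small as we wish.

Let $n=8m$ with $m>\max(d,1)$, and put $g(y)=\min\{1,[1/2-y]_+\}$. For $|u|\le2m$, define

$$V(u)=\sum_lp_l\,g(|u|-m-l),\qquad R(u)=\sum_lp_l\,g(|u|-m+l).$$

Extend both functions so that a shift by $4m$ changes their sign. They are even, $n$-periodic, and linear between consecutive half-integers. The product $RV'$ vanishes outside the four unit cells centered at $\pm m$ and $\pm3m$. On those cells, $|R|\le p_0$.

Let $\widehat V(k)=\sum_uV(u)e^{i\omega u}$, where $\omega=2\pi k/n$ and the sum runs over the half-integers in one period. Define $\widehat R$ likewise. Both vanish for even $k$. For odd $k$, with $\theta_k=\arg p(e^{i\omega})$,

$$\widehat V(k)=\frac{2|p(e^{i\omega})|\sin(\pi k/4+\theta_k)}{\sin(\omega/2)},\qquad \widehat R(k)=\frac{2|p(e^{i\omega})|\sin(\pi k/4-\theta_k)}{\sin(\omega/2)}.$$

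Their ratio is real and even in $k$. Since $|\sin(\pi k/4)|=2^{-1/2}$, we can choose $p$ so that $|\widehat R(k)/\widehat V(k)-1|\le q/2$.

Let $Q$ be the real symmetric circulant with multiplier $\widehat R(k)/\widehat V(k)$ at odd $k$ and $1$ at even $k$. Set

$$K_{ij}=\frac{8p_0}{n}\sin\frac{2\pi(i-j)}n,\qquad W=I-Q+K.$$

Then $K$ has rank two, $\|K\|_F\le\eta$, and $\|W\|\le q$.

Along the closed polygon $v_j(t)=V(t-j)$, the residual is

$$r_j(t)=R(u)+\frac{8p_0\widehat V(1)}n\,\sigma(u),\qquad u=t-j,$$

where $\sigma$ interpolates $\sin(2\pi u/n)$ linearly between half-integers. This identity holds at half-integer $t$ by the Fourier formulas, and at other times by linearity.

Every term of $\widehat V(1)=\sum_uV(u)\cos(2\pi u/n)$ is nonnegative, and $n/2$ of them exceed $1/2$. The coefficient of $\sigma$ is therefore at least $2p_0$. We have $\sigma V'\le0$ everywhere, and $|\sigma|\ge1/2$ on the four exceptional cells. Hence $r_j\dot v_j\le0$ almost everywhere. The inequality is strict on the cell centered at $u=m$, so the loop is descending. □
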